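# Causal Inference without Overlap: Minimax Rates for Deep Stochastic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlap is difficult to justify with many covariates, and it fails when treatment follows a deterministic rule. We determine how accurately the average treatment effect can be estimated without it when the outcome regressions are means of stochastic neural networks. The networks have fixed depth $h$, arbitrary widths, Gaussian noise of unit variance in every hidden unit, and a fixed $\ell_1$ bound on the weights entering each unit. Assignment is ignorable and gives each arm a fixed positive share of the population, but is otherwise arbitrary. The covariates are bounded and log-concave, of dimension $\log n\le p\le \exp(n^{o(1)})$. For tanh networks the minimax risk is $n^{-(1+o(1))\vartheta_n}$, where

$$\vartheta_n=\frac12\cdot\frac{\log^{(h+1)}n}{\log^{(h+1)}n+k\log\log n}$$

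and $\log^{(j)}$ is the $j$-fold logarithm. Here $k=2$ for general log-concave covariates, and $k=1$ for affine images of independent log-concave variables with bounded densities. One hidden layer gives the exponents $1/6$ and $1/4$, and each further layer adds a logarithm in the numerator. We also determine the rate when overlap fails on a vanishing fraction of the population. A single weighting estimator attains all these upper bounds for every bounded activation. It uses no propensity model and comes with a finite-sample confidence interval.

## 1 Introduction

Let $X\in[-1,1]^p$ be a vector of covariates, $A\in\{0,1\}$ a treatment, and $Y=Y(A)$ the observed outcome. From $n$ independent copies of $(X,A,Y)$ we wish to estimate the average treatment effect (ATE) $\tau=\mathbb E[Y(1)-Y(0)]$. Write
$$\mu_a(x)=\mathbb E[Y(a)\mid X=x],\qquad \pi_a(x)=P(A=a\mid X=x).$$

Fang and Liang (2024) model the generation of $(A,Y)$ by a stochastic neural network (StoNet), in order to handle many covariates and unknown functional forms together. Their inference, like that of Farrell, Liang and Misra (2021), requires both $\pi_a$ to be bounded away from zero. This strict overlap condition becomes very restrictive as $p$ grows (D'Amour et al., 2021). It also excludes eligibility rules and deterministic algorithms.

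A StoNet differs from an ordinary network by the noise in its hidden units. Fang and Liang let this noise vanish, so that the two models become equivalent. We keep it fixed and show that it can take the place of overlap. Our contributions are as follows.

1. **Inference under arbitrary assignment.** For StoNets of fixed depth, with bounded activation and $\ell_1$-bounded weights, we give a confidence interval that is valid at every $n$ under ignorability. For bounded log-concave covariates, it shrinks whenever each arm has a fixed positive share and $\log p=o(n)$. The widths are unrestricted, and the activation may be discontinuous.

2. **The minimax rate at every depth.** For tanh networks with $\log n\le p\le\exp(n^{o(1)})$, we determine the logarithm of the minimax risk up to a factor $1+o(1)$. The answer depends on the depth, the covariate class and the fraction of the population without overlap.

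3. **A dimension-free extrapolation inequality.** Under the same conditions on the network and covariates, we bound the size of a StoNet mean over the population by its size in one arm. The arm may be any measurable set of fixed positive probability.

**Related Works.** Khan and Tamer (2010) showed that weak overlap can rule out root-$n$ estimation. Mou et al. (2023) express the optimal risk without overlap through a variational problem and attain it over balls in reproducing kernel Hilbert spaces. Cai et al. (2025) characterize identification without overlap and treat polynomial outcome regressions under deterministic assignment. Kalavasis, Zadik and Zampetakis (2024) prove transfer inequalities for low-degree polynomials using the inequality of Carbery and Wright (2001).

Extrapolation of analytic functions is studied by Demanet and Townsend (2019), and for treatment effects in the preprint arXiv:2612.45279. Shen and Meinshausen (2025) observed that noise added before a nonlinearity helps extrapolation. To our knowledge, these works do not give dimension-free minimax rates for deep networks under arbitrary assignment.

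Our estimator is a minimax linear estimator in the tradition of Donoho (1994), Kallus (2020), Armstrong and Kolesár (2021), and Hirshberg and Wager (2021). The new part is the evaluation of its risk, with a matching lower bound. We use the dilation inequality of Nazarov, Sodin and Volberg (2002). Composing power series through the layers of an $\ell_1$-bounded network is an idea of Zhang, Lee and Jordan (2016), who used it for deterministic networks with entire activations.

## 2 Background on Stochastic Neural Networks

A StoNet with $h\ge1$ hidden layers (Sun and Liang, 2022; Liang, Sun and Liang, 2022) generates
$$H_0=x,\qquad H_l=\psi(b_l+W_lH_{l-1}+e_l),\quad l=1,\dots,h.$$
The $e_l$ are independent standard Gaussian vectors, and $\psi:\mathbb R\to[-1,1]$ is measurable and acts coordinatewise. The mean output is
$$f(x)=b_{h+1}+w_{h+1}^\top\mathbb E H_h .$$

Let $\mathcal N$ be the set of these functions when every row of every $W_l$ has $\ell_1$ norm at most $B$, and $|b_{h+1}|+\|w_{h+1}\|_1\le B$. Widths and hidden biases are arbitrary. Any other fixed noise variance can be absorbed into $\psi$ and $B$. Clamping the visible treatment unit of a Causal-StoNet only changes the biases of the next layer, so that architecture is covered.

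For a power series $f(x)=\sum_\beta c_\beta x^\beta$, write $f\ll\sum_j\alpha_jt^j$ if $\sum_{|\beta|=j}|c_\beta|\le\alpha_j$ for all $j$. Define
$$\Phi(t)=\sum_{j\ge0}\frac{t^j}{\sqrt{j!}},\qquad M_0(t)=t,\qquad M_l(t)=\Phi(BM_{l-1}(t)),$$
and write $M(t)=BM_h(t)=\sum_j\alpha_jt^j$. Let $\mathcal F=\{f:f\ll M\}$.

**Lemma 1.** *We have $\mathcal N\subset\mathcal F$. Moreover, $\log M(t)\le\exp^{(h-1)}(Ct^2)$ for $t\ge1$, where $\exp^{(j)}$ is the $j$-fold exponential and $C$ depends only on $h$ and $B$.*

Thus a StoNet mean is an entire function whose growth does not depend on $p$ or on the widths.

## 3 Causal Inference without Overlap

### 3.1 The Model and the Estimator

**Assumption 1 (Outcome model).** We have $\{Y(0),Y(1)\}\perp A\mid X$ and $\operatorname{Var}(Y(a)\mid X)\le v^2$. Each $\mu_a$ is within $\varpi$ of some member of $\mathcal N$ in supremum norm.

**Assumption 2 (Covariates of class $k$).**

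- For $k=2$, the law of $X$ is log-concave.
- For $k=1$, $X=T(U)$, where $T$ is an affine map sending some cube $[-1,1]^{p'}$ into $[-1,1]^p$. The coordinates of $U$ are independent and have log-concave densities on $[-1,1]$ bounded by $K\ge1/2$.

**Assumption 3 (Assignment).** For $a=0,1$, we have $P\{\pi_a(X)<\zeta\}\le\eta$, where $\zeta>0$ and $0\le\eta\le\eta_0<1$.

The quantities $h,B,v,K,\zeta,\eta_0$ are fixed, while $p,\varpi,\eta$ may depend on $n$. Constants $c,C$ and $o(1)$ terms are uniform over laws satisfying the assumptions.

Strict overlap is the case $\eta=0$. At the other extreme, any rule with $P(A=a)\ge s$ for both arms satisfies Assumption 3 with $\zeta=s/2$ and $\eta=1-s/2$. This includes $A=1\{X\in S\}$ for any Borel set $S$ with probability in $[s,1-s]$.

Let $I_a=\{i:A_i=a\}$. For $\gamma\in\mathbb R^{I_a}$, define the imbalance
$$D_a(\gamma)=\sum_{j\ge0}\alpha_j\max_{|\beta|=j}\Big|\sum_{i\in I_a}\gamma_iX_i^\beta-\frac1n\sum_{i=1}^nX_i^\beta\Big|.$$
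Let $\hat\gamma_a$ solve the convex problem
$$r_a=\min_\gamma\big\{D_a(\gamma)+(1+\varpi\sqrt n)\|\gamma\|_2\big\}.\tag{1}$$
The estimator and the half-length of its interval, at a fixed level $1-\delta$, are
$$\hat\tau=\sum_{i\in I_1}\hat\gamma_{1i}Y_i-\sum_{i\in I_0}\hat\gamma_{0i}Y_i,$$
$$\hat\rho=r_0+r_1+2\varpi+\sqrt{2/\delta}\,\Big\{v\big(\|\hat\gamma_0\|_2+\|\hat\gamma_1\|_2\big)+\frac{2(B+\varpi)}{\sqrt n}\Big\}.$$
Neither uses $\psi$, the widths, $k$, $\zeta$ or $\eta$.

### 3.2 The Minimax Rate

For large $L$, put
$$\ell=\log^{(h)}L,\qquad \Lambda=\max\Big\{0,\log\frac{L}{\log(1/\eta)}\Big\},\qquad \theta(L)=\frac{\ell}{\ell+k\Lambda},\tag{2}$$
with $\Lambda=0$ if $\eta=0$. Multiplying $L$ by a factor bounded above and below changes $\theta(L)$ by a factor $1+o(1)$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) For every $n$, every covariate law on $[-1,1]^p$ and every assignment rule,*
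$$P(|\hat\tau-\tau|\le\hat\rho)\ge1-\delta.$$

*(b) Suppose also that Assumptions 2 and 3 hold and that $\varepsilon_n=\sqrt{\log(2pn)/n}+\varpi\to0$. Then*
$$\mathbb E|\hat\tau-\tau|+\mathbb E\hat\rho\le\varepsilon_n^{\,(1-o(1))\,\theta(\log(1/\varepsilon_n))}\longrightarrow0 .$$

The approximation error $\varpi$ enters exactly as the sampling error does, so the regressions need not be exactly analytic.

**Theorem 2.** *Let $\psi=\tanh$, $B\ge1$, $v^2\ge2$, $\zeta\le1/2$, $\varpi=0$ and $\log n\le p\le\exp(n^{o(1)})$. With the supremum taken over all laws satisfying Assumptions 1–3,*
$$\inf_{\tilde\tau}\sup_P\mathbb E_P|\tilde\tau-\tau|=n^{-(1+o(1))\,\theta(\log n)/2}.$$
*For $\delta<1/2$, the same formula gives the smallest worst-case expected length of an interval with uniform coverage $1-\delta$. The lower bounds hold even if the covariate law and the propensity score are known.*

The upper bound rests on the following inequality.

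**Proposition 1.** *Suppose Assumptions 2 and 3 hold. As $\varepsilon\to0$, every $f\in\mathcal F$ with $\mathbb E[\pi_a(X)|f(X)|]\le\varepsilon$ satisfies*
$$\mathbb E|f(X)|\le\varepsilon^{(1-o(1))\,\theta(\log(1/\varepsilon))}.$$

The two terms in the denominator of (2) have separate origins. The covariate class determines how much of a segment through a given point can be placed where $f$ is small: a proportion of about $e^{-k\Lambda/2}$. The depth determines the radius, about $e^{\ell/2}$, up to which $f$ has moderate size in the complex domain. Interpolation along the segment combines the two. All proofs are in the Appendix.

## 4 Examples

In the setting of Theorem 2, the minimax risk takes the following forms.

| Fraction $\eta$ without overlap | $h=1$ | $h\ge2$ |
|---|---|---|
| fixed in $(0,1)$ | $n^{-\frac1{2+2k}+o(1)}$ | $n^{-(1+o(1))\frac{\log^{(h+1)}n}{2k\log\log n}}$ |
| $\exp\{-(\log n)^s\}$, $0<s<1$ | $n^{-\frac1{2+2k(1-s)}+o(1)}$ | $n^{-(1+o(1))\frac{\log^{(h+1)}n}{2k(1-s)\log\log n}}$ |
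| $n^{-c}$ with $c>0$, or $0$ | $n^{-1/2+o(1)}$ | $n^{-1/2+o(1)}$ |

The first row is also the rate over all rules with $P(A=a)\ge s$ for both arms, for any fixed $s\in(0,1/2)$. Indeed, the designs in our lower bound have $(1-\eta)/2\le P(A=1)\le1/2$, and we may take $\eta$ small.

In the last row, discarding the region without overlap could leave a bias of order $n^{-c}$. The weighting estimator is nearly root-$n$ consistent however small $c$ is.

The noise cannot in general be removed. Take $\psi(y)=\min\{\max(y,0),1\}$, let $X$ be uniform, and set $A=1\{X_1<0\}$. The noiseless networks $\mu_1=0$ and $\mu_1=\psi(x_1)$ generate identical data, but their ATEs differ by $1/4$. With hidden noise, Theorem 1 applies to this same activation.

## 5 Some Variants

**Arbitrary layers above a bottleneck.** Suppose layer $h$ has at most $d$ units, with $d$ fixed, and is followed by any network whose output is bounded by $B$. Theorem 1 then holds with $M=BM_h^d$. To see this, expand $\mathbb EG(y+Z)$, for $|G|\le1$ and $Z\sim N(0,I_d)$, in powers of $y$. The coefficient of $y^\beta$ is at most $1/\sqrt{\beta!}$ in absolute value, so the proof of Lemma 1 applies with $r=d$. In particular, a first layer of bounded width gives the $h=1$ upper bound at any total depth.

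**Multilevel treatments.** Each arm is analyzed separately. Theorem 1 therefore extends to contrasts among finitely many treatment levels that satisfy Assumption 3.

## 6 Conclusion

For bounded log-concave covariates and $\ell_1$-bounded StoNets of fixed depth, the ATE can be estimated in high dimensions without overlap or a propensity model. For tanh networks, we have determined the optimal exponent at every depth.

There are three limitations. Discrete covariates are not covered. The rates are asymptotic, and the constants grow very quickly with depth. Problem (1) is convex but involves monomials of growing degree, and we do not claim a polynomial-time algorithm.

## A Appendix

### A.1 Results from the Literature

**(F1) Dilation** (Nazarov, Sodin and Volberg, 2002; Fradelizi, 2009, Theorem 1 and inequality (11)). Let $\nu$ be a log-concave probability measure, $S$ a Borel set and $\lambda>1$. Outside a set of measure at most $\nu(S^c)^\lambda$, every point lies on a segment $J$ with $|S\cap J|>|J|/\lambda$. For a real polynomial $Q$ of degree at most $m$, and $\epsilon>0$,
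$$\nu\{|Q|>(4\lambda)^m\epsilon\}\le\nu\{|Q|>\epsilon\}^\lambda.$$

**(F2) Hardy space inequalities** (Duren, 1970). Let $Q$ be a polynomial in one complex variable, $r>0$, and $\xi$ uniform on the unit circle. Then $\mathbb E|Q(t\xi)|^r$ is nondecreasing in $t\ge0$, and
$$|Q(z)|^r\le(1-|z|^2)^{-1}\mathbb E|Q(\xi)|^r\qquad(|z|<1).$$

**(F3)** (Bobkov, 1996). If a log-concave density $g$ on $\mathbb R$ has distribution function $G$, then $g\circ G^{-1}$ is concave on $(0,1)$.

### A.2 Proof of Lemma 1

Let $Z\sim N(0,1)$ and $|G|\le1$. In terms of the Hermite polynomials $\mathrm{He}_j$,
$$\mathbb EG(y+Z)=\mathbb E\big[G(Z)e^{yZ-y^2/2}\big]=\sum_j\frac{\mathbb E[G(Z)\mathrm{He}_j(Z)]}{j!}\,y^j .$$
By Cauchy–Schwarz, the $j$th coefficient is at most $1/\sqrt{j!}$ in absolute value.

We prove by induction on $l\ge1$ that, for distinct units $i_1,\dots,i_r$ and measurable functions with $|g_s|\le1$,
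$$\mathbb E\prod_{s=1}^rg_s(H_{l,i_s})\ll M_l^r.\tag{A1}$$
Given $H_{l-1}$, the units of layer $l$ are independent. Apply the Hermite expansion to each, absorbing its bias into $G$. The conditional expectation of the product is then a power series in $H_{l-1}$ that is $\ll\Phi(Bt)^r$. This proves (A1) for $l=1$.

For $l>1$, a monomial of degree $j$ in $H_{l-1}$ is a product of at most $j$ functions of distinct units, each bounded by one. Its expectation is $\ll M_{l-1}^j$ by induction, because $M_{l-1}$ has nonnegative coefficients and constant term at least one. All the series converge absolutely, and summing gives $\Phi(BM_{l-1})^r=M_l^r$.

Taking $r=1$ and summing over the output weights gives $f\ll BM_h$. Finally, Cauchy–Schwarz gives $\Phi(t)\le\sqrt2e^{t^2}$, and iterating this proves the growth bound. ∎

### A.3 Three Auxiliary Lemmas

**Lemma A1.** *Let $g$ be entire and real on $\mathbb R$, with $|g|\le G$ on the disc of radius $R\ge2$. Suppose $|g|\le\epsilon$ on a subset of $[-1,1]$ of measure at least $2/\lambda$. For every integer $j\ge1$,*
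$$\sup_{[-1,1]}|g|\le\epsilon(2e\lambda)^j+G(4/R)^j.$$

*Proof.* We may take the subset to be closed. Its quantiles give nodes $t_1<\dots<t_j$ in it with $|t_s-t_r|\ge2|s-r|/(\lambda j)$. On $[-1,1]$, the Lagrange interpolant at these nodes is bounded by
$$\epsilon\sum_{s=1}^j\frac{(\lambda j)^{j-1}}{(s-1)!(j-s)!}=\epsilon\frac{(2\lambda j)^{j-1}}{(j-1)!}\le\epsilon(2e\lambda)^j.$$
The remainder is at most $2^j\sup_{[-1,1]}|g^{(j)}|/j!$. By Cauchy's estimate, this is at most $2^jG/(R-1)^j\le G(4/R)^j$. ∎

In the next two lemmas, $U$ is as in Assumption 2 with $k=1$.

**Lemma A2.** *If $P(U\in E)\ge1/2$, then $P\{\operatorname{dist}(U,E)\ge t\}\le e^{-ct^2}$ for $t>0$, where the distance is Euclidean and $c$ is universal.*

*Proof.* Let $J=g\circ G^{-1}$ for one coordinate of $U$. By (F3), $J(s)/s$ is nonincreasing. Since the support has length at most two,
$$2\ge\int_t^1\frac{ds}{J(s)}\ge\frac{t\log(1/t)}{J(t)}.$$
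The symmetric bound holds for $J(1-t)$. The corresponding function for the standard Gaussian is at most $Ct\sqrt{\log(1/t)}$ for $t\le1/2$. The derivative of the increasing map that transports the Gaussian to this coordinate is the ratio of the two functions, so it is bounded by a universal constant. Thus $U$ is a Lipschitz image of a standard Gaussian vector, and Gaussian isoperimetry applies. ∎

The next lemma turns smallness on an arbitrary set into smallness on Euclidean balls.

**Lemma A3.** *Let $Q$ be a real polynomial of degree at most $m\ge1$. Suppose $P\{|Q(U)|>\epsilon\}\le e^{-q}$, where $q\ge q_0>0$. There is a set $E$ with $P(U\in E)\ge1/2$ such that*
$$|Q(y)|\le C^m\epsilon\quad\text{whenever }u\in E,\ y\in[-1,1]^{p'},\ \|y-u\|_2\le\sqrt q .$$
*Here $C$ depends only on $K$ and $q_0$.*

*Proof.* Put $r=q/m$. By (F1), the variable $V=\frac14(|Q(U)|/\epsilon)^{1/m}$ satisfies $P(V>\lambda)\le e^{-q\lambda}$ for $\lambda>1$. Hence $\mathbb EV^q\le1+\Gamma(q+1)q^{-q}\le3$, that is,
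$$\mathbb E|Q(U)|^r\le3\cdot4^q\epsilon^r.\tag{A2}$$

*Step 1: a complex perturbation.* Draw a point uniformly under the graph of the density of $U_i$. The superlevel set at its height is an interval, with centre $c_i$ and half-length $d_i$. Given this interval, $U_i$ is uniform on it. Since heights are at most $K$, we have $P(2d_i<t)\le Kt$, and so $\mathbb E\log(2d_i)\ge-\log K-1$.

Let the $\omega_i$ be independent and uniform on the unit sphere of $\mathbb R^3$, independent of the intervals. Define
$$U_i(t)=c_i+d_i(\omega_{i1}\cos t+\omega_{i2}\sin t).$$
A coordinate of a uniform point on the sphere is uniform on $[-1,1]$. Thus $U(t)$ has the law of $U$ for every real $t$, and we identify $U$ with $U(0)$.

The function $e^{\mathrm imt}Q(U(t))$ is a polynomial in $e^{\mathrm it}$. By (F2), for $s>0$,
$$\int_0^{2\pi}|Q(U(t+\mathrm is))|^r\,dt\le e^{mrs}\int_0^{2\pi}|Q(U(t))|^r\,dt.\tag{A3}$$
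Choose $s$ so that $b=\sinh s=6e^2K$. By rotation invariance, $\omega_{i1}\cos(t+\mathrm is)+\omega_{i2}\sin(t+\mathrm is)$ has the law of $\omega_{i1}\cosh s+\mathrm ib\,\omega_{i2}$. A further rotation, in the first and third coordinates, shows that this is the law of $\omega_{i1}+b(\omega_{i3}+\mathrm i\omega_{i2})$.

Consequently, $U(t+\mathrm is)$ has the law of the vector $Z$ with independent coordinates
$$Z_i=U_i+b\varrho_i\xi_i,\qquad \varrho_i=d_i\sqrt{1-\omega_{i1}^2},$$
where the $\xi_i$ are uniform on the unit circle and independent of $(U,\varrho)$. Taking expectations in (A3) gives
$$\mathbb E|Q(Z)|^r\le e^{qs}\,\mathbb E|Q(U)|^r.\tag{A4}$$
Since $\mathbb E\log\sqrt{1-\omega_{i1}^2}=\log2-1$, we also have $\mathbb E\log(b\varrho_i)\ge\log6$.

*Step 2: a constant radius.* Let $Z_i'=U_i+4\xi_i$. For every $w\in\mathbb C$,
$$\mathbb E\log|Z_i'-w|=\mathbb E\log\max(|U_i-w|,4)\le\mathbb E\log\max(|U_i-w|,b\varrho_i)=\mathbb E\log|Z_i-w|.$$
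The inequality is immediate if $w$ has distance at least $4$ from $[-1,1]$. Otherwise, its left side is at most $\log6$ and its right side is at least $\log 6$.

A function harmonic on a large disc has the same expectation at $Z_i$ and at $Z_i'$, by the mean value property. By the Riesz decomposition, a subharmonic function on $\mathbb C$ equals, on such a disc, a harmonic function plus the logarithmic potential of a positive measure. Its expectation at $Z_i'$ is therefore at most its expectation at $Z_i$. Since $|Q|^r$ is subharmonic in each variable, replacing one coordinate at a time yields
$$\mathbb E|Q(U+4\xi)|^r\le\mathbb E|Q(Z)|^r.\tag{A5}$$

*Step 3: point evaluation.* Let $u,y$ lie in the cube with $\|y-u\|_2\le\sqrt q$. Put $z=(y-u)/4$, so that $|z_i|\le1/2$. Applying (F2) in each coordinate gives
$$|Q(y)|^r\le\prod_i(1-z_i^2)^{-1}\,\mathbb E_\xi|Q(u+4\xi)|^r\le e^{q/8}\,\mathbb E_\xi|Q(u+4\xi)|^r.$$
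Let $E$ be the set of $u$ in the cube for which
$$\mathbb E_\xi|Q(u+4\xi)|^r\le6(4e^s)^q\epsilon^r.$$
By (A2), (A4), (A5) and Markov's inequality, $P(U\in E)\ge1/2$. Taking $r$th roots proves the lemma with $C=6^{1/q_0}\cdot4e^{s+1/8}$. ∎

### A.4 Proof of Proposition 1

Let $L=\log(1/\varepsilon)$, with $\ell$ and $\Lambda$ as in (2). Set
$$R=e^{\ell/2}/\ell,\qquad q=\tfrac12\min\{\log(1/\eta),\,L/\ell\}.$$
Lemma 1 gives
$$\log M(R)=O\big(L/(\log L)^2\big).\tag{A6}$$
For $h=1$, this follows from $R^2=L/(\log L)^2$. For $h\ge2$, we have $R^2=o(\log^{(h-1)}L)$, so that $\log M(R)\le\sqrt L$ for large $L$.

Next, $q$ is bounded below, $q=o(L)$, and $\log(L/q)\le\Lambda+\log(2\ell)$. Define
$$\varepsilon_1=\frac{\varepsilon}{\zeta(e^{-q}-e^{-2q})}=\varepsilon^{1-o(1)}.$$
Assumption 3 and Markov's inequality give
$$P\{|f(X)|>\varepsilon_1\}\le e^{-2q}+\frac{\varepsilon}{\zeta\varepsilon_1}=e^{-q}.\tag{A7}$$

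**Claim.** *There are $\varepsilon_2=\varepsilon^{1-o(1)}$ and $\lambda\ge1$, with $\log\lambda\le k\Lambda/2+o(\ell)$, for which the following holds with probability at least $1-\varepsilon$. The point $X$ lies in the image of an affine map $x:[-1,1]\to[-1,1]^p$ such that $|f(x(t))|\le\varepsilon_2$ on a set of $t$ of measure at least $2/\lambda$.*

For $k=2$, apply (F1) to $S=\{x\in[-1,1]^p:|f(x)|\le\varepsilon_1\}$ with $\lambda=L/q$. By (A7), the exceptional probability is at most $e^{-q\lambda}=\varepsilon$. Intersecting a segment with the cube can only increase the proportion of it that lies in $S$. The claim follows with $\varepsilon_2=\varepsilon_1$.

For $k=1$, let $f_m$ be the Taylor polynomial of $f$ of degree $m=\lceil L/\log R\rceil=o(L)$. On the cube,
$$|f-f_m|\le M(R)R^{-m}\le\varepsilon':=M(R)\varepsilon=\varepsilon^{1-o(1)}.$$
By (A7), Lemma A3 applies to $Q=f_m\circ T$ with $\epsilon=\varepsilon_1+\varepsilon'$. At every point of the cube within distance $\sqrt q$ of the resulting set $E$,
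$$|f\circ T|\le\varepsilon_2:=C^m(\varepsilon_1+\varepsilon')+\varepsilon'=\varepsilon^{1-o(1)}.$$
By Lemma A2, with probability at least $1-\varepsilon$ there is $u\in E$ with $\|U-u\|_2\le C\sqrt L$. A proportion at least $1/\lambda$ of the segment from $u$ to $U$ is within $\sqrt q$ of $u$, where $\lambda=C\sqrt{L/q}$. Mapping this segment by $T$ proves the claim.

For a map as in the claim, $\|x(t)\|_\infty\le R$ for all complex $|t|\le R$, and hence $|f(x(t))|\le M(R)$. Apply Lemma A1 with
$$j=\Big\lfloor\frac{\log(1/\varepsilon_2)}{\log(\lambda R)}\Big\rfloor\ge(1-o(1))\frac{2L}{\ell+k\Lambda}.$$
Since $\varepsilon_2\lambda^j\le R^{-j}$, with probability at least $1-\varepsilon$ we have
$$|f(X)|\le(1+M(R))(2e/R)^j\le\exp\{-(1-o(1))\theta(L)L\}.$$
The last step uses $\log R=(1-o(1))\ell/2$, the bound (A6), and $\theta(L)L\ge cL\ell/\log L$.

On the remaining event, $|f|\le M(1)$. Its contribution $M(1)\varepsilon$ to the expectation is absorbed in the stated bound. ∎

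### A.5 Proof of Theorem 1

Write $\mathbb P_n$ for the empirical mean. By the definition of $\mathcal F$,
$$D_a(\gamma)=\max_{f\in\mathcal F}\Big\{\mathbb P_nf-\sum_{i\in I_a}\gamma_if(X_i)\Big\}.$$

*Part (a).* Lemma 1 and $\|\gamma\|_1\le\sqrt n\|\gamma\|_2$ imply
$$\Big|\sum_{i\in I_a}\hat\gamma_{ai}\mu_a(X_i)-\mathbb P_n\mu_a\Big|\le r_a+\varpi.$$
The rest of $\hat\tau-\tau$ consists of two terms.

- The first is the weighted sum of residuals. Given the covariates and treatments, it has mean zero and variance at most $v^2(\|\hat\gamma_0\|_2^2+\|\hat\gamma_1\|_2^2)$.
- The second is $\mathbb P_n(\mu_1-\mu_0)-\tau$. It has mean zero and variance at most $4(B+\varpi)^2/n$.

Chebyshev's inequality at level $\delta/2$ for each term proves (a).

*Part (b).* The same decomposition, with $\|\hat\gamma_a\|_2\le r_a$, gives
$$\mathbb E|\hat\tau-\tau|+\mathbb E\hat\rho\le C(\mathbb Er_0+\mathbb Er_1+\varepsilon_n).\tag{A8}$$

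The set $\{(f(X_i))_{i\le n}:f\in\mathcal F\}$ is compact and convex. Write the penalty in (1) as a maximum over a Euclidean ball and apply the minimax theorem. This yields
$$r_a=\max\Big\{\mathbb P_nf:\ f\in\mathcal F,\ \sum_{i\in I_a}f(X_i)^2\le(1+\varpi\sqrt n)^2\Big\}.\tag{A9}$$
Every feasible $f$ satisfies $\mathbb P_n(1\{A=a\}|f|)\le n^{-1/2}+\varpi$.

There are at most $p^j$ monomials of degree $j$, each bounded by one. The Rademacher complexity of $\mathcal F$ is therefore at most
$$\sum_j\alpha_j\sqrt{2\log(2p^j)/n}\le C\sqrt{\log(2p)/n}.$$
Symmetrization, contraction and the bounded differences inequality show that, with probability at least $1-1/n$,
$$\sup_{f\in\mathcal F}\Big\{|(\mathbb P_n-P)f|+\big|(\mathbb P_n-P)(1\{A=a\}|f|)\big|\Big\}\le C\varepsilon_n.$$
On this event, a maximizer $f$ in (A9) satisfies $\mathbb E[\pi_a|f|]\le C\varepsilon_n$, where the expectation is over a fresh observation. Proposition 1 gives
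$$r_a\le\mathbb E|f|+C\varepsilon_n\le\varepsilon_n^{(1-o(1))\theta(\log(1/\varepsilon_n))}.$$
Outside this event, $r_a\le D_a(0)\le M(1)$. Substitution in (A8) completes the proof. ∎

### A.6 Proof of Theorem 2

The upper bounds follow from Theorem 1, since $\varepsilon_n=n^{-1/2+o(1)}$. For the lower bounds we construct a network whose mean behaves like a high power. Let $\bar\psi(y)=\mathbb E\tanh(y+Z)$, where $Z\sim N(0,1)$.

**Lemma A4.** *There is a universal $c\in(0,1)$ with the following property. For every even $m\ge2$, there are $b\in\mathbb R$ and a continuous $\phi:[-1,1]\to[-\frac12,\frac12]$ such that $g_m(u)=\int_{-1}^1\phi(s)\bar\psi(b+su)\,ds$ satisfies*
$$\big(c|u|/\sqrt m\big)^m\le g_m(u)\le\big(|u|/\sqrt m\big)^m\qquad(|u|\le1).$$

*Proof.* Take $b=(m+1)^{-1/2}$ and $\phi=(-1)^{m/2}P_m/2$, where $P_m$ is the Legendre polynomial. Rodrigues' formula and integration by parts give
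$$g_m(u)=\frac{(-1)^{m/2}u^m}{2^{m+1}m!}\int_{-1}^1(1-s^2)^m\bar\psi^{(m)}(b+su)\,ds.\tag{A10}$$
The Hermite expansion in Section A.2 gives $|\bar\psi^{(m)}|\le\sqrt{m!}$. Together with $m!\ge(m/e)^m$, this proves the upper bound.

The Fourier transform of $\operatorname{sech}^2$ gives
$$\bar\psi'(y)=\int_0^\infty F(\omega)\cos(\omega y)\,d\omega,\qquad F(\omega)=\frac{\omega e^{-\omega^2/2}}{\sinh(\pi\omega/2)}.$$
Therefore
$$(-1)^{m/2}\bar\psi^{(m)}(y)=\int_0^\infty\omega^{m-1}F(\omega)\sin(\omega y)\,d\omega.$$
Put $N_j=\int_0^\infty\omega^jF(\omega)\,d\omega$. Since $\omega/\sinh(\pi\omega/2)$ is decreasing, integration by parts gives $N_{m+2}\le(m+1)N_m$. Restricting the integral to $[\sqrt m,\sqrt m+1]$ gives $N_m\ge(c\sqrt m)^m$.

Let $S$ have density proportional to $(1-s^2)^m$ on $[-1,1]$, so that $\mathbb ES^2=1/(2m+3)$. For $\omega\ge0$ and $|u|\le1$,
$$\mathbb E\sin(\omega(b+Su))=\sin(\omega b)\,\mathbb E\cos(\omega Su)\ge\omega b-\frac{\omega^3b^3}6-\frac{\omega^3b}{2(2m+3)}.$$
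It follows that
$$(-1)^{m/2}\,\mathbb E\bar\psi^{(m)}(b+Su)\ge bN_m\big(1-\tfrac16-\tfrac14\big)\ge bN_m/2.$$
Insert this in (A10), and use $\int_{-1}^1(1-s^2)^m\,ds\ge c/\sqrt m$ and $m!\le m^m$. ∎

Let $L=\log n$ and $\chi=\log(1/\eta)$. If $\chi>L$, then $\theta(L)=1$. In this case, testing between two constant regressions a distance $cn^{-1/2}$ apart, under a randomized design, proves the lower bounds. Assume from now on that $\chi\le L$.

*Step 1: composing the layers.* Fix $\kappa\in(0,1/2)$ and put
$$\bar m=\frac{(1+\kappa)L}{\ell+k\Lambda}.$$
Then $\bar m=L^{1-o(1)}$ and $\bar m=o(L)$. For $l<h$, let $m_l$ be the smallest even integer that is at least $\log^{(h-l)}\bar m$. Let $m_h$ be the smallest even integer such that $m:=m_1\cdots m_h\ge\bar m$. For large $n$,
$$m=(1+o(1))\bar m,\qquad \log m_1=(1+o(1))\ell,\qquad \log m_l\le2m_{l-1}\quad(2\le l\le h).$$

Define $g=g_{m_h}\circ\dots\circ g_{m_1}$. Lemma A4 gives $g(u)\le(|u|/\sqrt{m_1})^m$ and
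$$\log g(u)\ge m\log|u|+\sum_{l=1}^h(m_l\cdots m_h)\log\frac{c}{\sqrt{m_l}}.$$
For $l\ge2$, we have $(m_l\cdots m_h)\log m_l\le2m$. Hence
$$\Big(\frac{|u|}{C\sqrt{m_1}}\Big)^m\le g(u)\le\Big(\frac{|u|}{\sqrt{m_1}}\Big)^m\qquad(|u|\le1).\tag{A11}$$

*Step 2: realization by a StoNet.* Let $\|w\|_1\le1$ and $S_0=w^\top x$. Let $s_1,\dots,s_N$ be the midpoints of a uniform partition of $[-1,1]$. With $b_l,\phi_l$ taken from Lemma A4 for $m_l$, define
$$H_{l,i}=\tanh(b_l+s_iS_{l-1}+e_{l,i}),\qquad S_l=\frac2N\sum_{i=1}^N\phi_l(s_i)H_{l,i}.$$
This is a StoNet in which the weights entering each unit, and the output weights, have $\ell_1$ norm at most one.

Given $S_{l-1}$, the variance of $S_l$ is at most $1/N$, and its mean converges uniformly to $g_{m_l}(S_{l-1})$ as $N\to\infty$. Each $g_{m_l}$ is Lipschitz. By induction on the layers, we can choose $N$ so that
$$\sup_x\mathbb E|S_h-g(w^\top x)|\le n^{-2}.\tag{A12}$$

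*Step 3: the design.* Put $\lambda=\{m/(2\chi+2)\}^{k/2}$.

- For $k=1$, take $X$ uniform on the cube, and let $u=w^\top X$ be the average of its first $m$ coordinates. This is possible because $m\le\log n\le p$.
- For $k=2$, let $u=X_1$ have density proportional to $e^{-mx}$ on $[0,1]$, with the other coordinates independent and uniform.

In both cases,
$$P(|u|>1/\lambda)\le\eta,\qquad P(u\ge1/2)\ge4^{-m}.$$
For $k=1$, the first bound is Hoeffding's inequality, and the second follows by requiring all $m$ coordinates to exceed $1/2$. For $k=2$, both follow by direct integration.

Set $\pi_1(x)=\frac12\,1\{|w^\top x|\le1/\lambda\}$. Assumptions 2 and 3 then hold.

*Step 4: two indistinguishable laws.* Under $P_0$, both potential outcomes are independent standard Gaussian noise. Under $P_1$, add $S_h$ to $Y(1)$, with all network noise independent of $(X,A)$. Both laws satisfy Assumption 1, with conditional variances at most two.

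By (A12), replacing $S_h$ by $g(u)$ changes the law of the sample by at most $1/n$ in total variation. After this replacement, (A11) bounds the Kullback–Leibler divergence between the two sample laws by
$$n(\lambda\sqrt{m_1})^{-2m}.$$
Since $\chi\le L$ and $\chi$ is bounded below,
$$2\log(\lambda\sqrt{m_1})=k\{\Lambda-\log(\ell+k\Lambda)+O(1)\}+(1+o(1))\ell=(1+o(1))(\ell+k\Lambda).$$
The divergence is thus at most $n^{-\kappa+o(1)}$, and the total variation distance between $P_0^n$ and $P_1^n$ tends to zero.

The ATE under $P_0$ is zero. By (A11) and (A12), the ATE under $P_1$ satisfies
$$\tau_1\ge4^{-m}(2C\sqrt{m_1})^{-m}-n^{-2}=n^{-(1+\kappa+o(1))\theta(L)/2}.$$
Le Cam's two-point inequality bounds the minimax risk below by $(1/2-o(1))\tau_1$.

An interval with uniform coverage $1-\delta$ contains both $0$ and $\tau_1$ with $P_0$-probability at least $1-2\delta-o(1)$. Its expected length under $P_0$ is therefore at least $(1-2\delta-o(1))\tau_1$.

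The two laws share their covariate distribution and propensity score. Letting $\kappa\downarrow0$ completes the proof. ∎
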